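\documentclass[amsmath,amssymb,aps,eqsecnum]{revtex4}
\usepackage{amsfonts,amsthm}
\newcommand{\Tr}{\mathrm{Tr}\,}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eb}{\bar\epsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\begin{document}
\title{Universal low-frequency correlations for disordered bosons on a lattice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
Lueck, Sommers and Zirnbauer found an unusual law for the lowest frequencies of a boson Hamiltonian whose stability matrix is a Wishart matrix. They asked whether their mean-field model stands for a universality class. We prove that the same law governs spatially extended systems with couplings of finite range. Each site of a $d$-dimensional torus of side $L$ carries $N$ oscillators. The stability matrix is a sum of local Gaussian rank-one terms, $2N$ per site and a fixed number in excess. Let $N\to\infty$ with $N\ge L^{c}$ for $d\ge2$, or $N\ge L^{1+c}$ for $d=1$, where $c>0$ is arbitrary. Then the rescaled lowest frequencies converge to the determinantal process of the mean-field model, and the energy of each of these modes is spread evenly over the lattice. Under the same conditions we prove hard-edge universality for the real Gaussian chiral band matrix that underlies the model. The main tool is a closed Riccati equation for the Dirichlet form of the resolvent.
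\end{abstract}
\maketitle

\section{Introduction}

Close to a stable equilibrium, a many-body system behaves as a collection of free bosons. Its energy is a positive quadratic form $\frac12z^thz$ on phase space. Its characteristic frequencies $\omega_1\le\omega_2\le\dots$ are read off from the eigenvalues $\pm\ii\omega_j$ of $Jh$, where $J$ is the symplectic unit. When the stability matrix $h$ is random, which features of the lowest frequencies are independent of the system?

For fermions, universality means more than insensitivity to the distribution of matrix elements. A disordered metal has local couplings, yet below the inverse diffusion time it is expected to show the level statistics of a structureless random matrix \cite{efetov}. For bosons, the structureless model was solved by Lueck, Sommers and Zirnbauer (LSZ) \cite{lsz}. It has the factorized form studied by Gurarie and Chalker \cite{gc}: $h=\sum_\alpha v_\alpha v_\alpha^t$, with $2N+l$ independent Gaussian vectors $v_\alpha\in\mathbb R^{2N}$. If the entries have variance $1/2N$, the numbers $2N^{3/2}\omega_j$ converge to the determinantal process on $(0,\infty)$ with kernel \cite{lsz,borodin}
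\begin{equation}\label{kernel}
\mathsf k_l(y,y')=2\int_0^1\mathsf p(ty)\,\mathsf q(ty')\,dt,\qquad
\mathsf p(y)=\sum_{j\ge0}\frac{(-y)^j}{j!\,\Gamma(\frac{l+j+1}2)},\qquad
\mathsf q(y)=y^l\sum_{j\ge0}\frac{(-y^2)^j}{j!\,(2j+l)!}.
\end{equation}
LSZ left open whether their model represents a universality class. We show here that their law survives the introduction of space, in every dimension.

To define the model, place $N$ oscillators on each site of $\Lambda=(\mathbb Z/L\mathbb Z)^d$. Write $n=2N$ and $m=nL^d$. Phase space is $\mathbb R^m=\bigoplus_{x\in\Lambda}\mathbb R^n$, and $J$ acts site by site. Fix an even probability distribution $\mu$ on $\mathbb Z^d$ whose support is finite and contains $0$ and the unit vectors. Let $\mu_L$ be its image on $\Lambda$. A random vector in $\mathbb R^m$ is \emph{attached to $y$} if its entries are independent centered Gaussians, with variance $\mu_L(x-y)/n$ at the site $x$. We attach $n$ vectors to every site and $l\ge0$ further vectors to arbitrarily prescribed sites, all independently, and put
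\begin{equation}\label{model}
h=\sum_{\alpha=1}^{m+l}v_\alpha v_\alpha^t .
\end{equation}
This matrix is almost surely positive and has finite range. The case $L=1$ is the LSZ model. We keep $d,\mu,l$ and a constant $c_0>0$ fixed, and let $N\to\infty$ with $L=L(N)$ subject to
\begin{equation}\label{regime}
N\ge L^{1+c_0}\quad(d=1),\qquad\qquad N\ge L^{c_0}\quad(d\ge2).
\end{equation}

\begin{theorem}\label{main}
Assume (\ref{regime}) and put $y_j=2(NL^d)^{3/2}\omega_j$. For every fixed $j$, the vector $(y_1,\dots,y_j)$ converges in law to the $j$ smallest points of the determinantal process with kernel $\mathsf k_l$.

Moreover, let $Jhz=\ii\omega_jz$ and $z^*hz=1$, and let $E_y$ be the sum of $|v_\alpha^tz|^2$ over the vectors attached to $y$. Then $\sum_{y\in\Lambda}|E_y-L^{-d}|\to0$ in probability.
\end{theorem}

The theorem rests on a result about chiral band matrices. Let $V$ be the $m\times m$ matrix whose columns are the $v_\alpha$ other than the $l$ extra ones. Let $\lambda_1\le\lambda_2\le\dots$ be its singular values.

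\begin{theorem}\label{chiral}
Assume (\ref{regime}).

(a) For fixed $k$, the vector $(m\lambda_1,\dots,m\lambda_k)$ has the same limit law as the $k$ smallest singular values of $\sqrt n\,M$, where $M$ is an $n\times n$ matrix of independent standard real Gaussians.

(b) There is $\delta>0$ such that, for every $D$, the following has probability $1-O(m^{-D})$. Every unit vector $u$ in the span of the left singular vectors with $\lambda_k\le m^{\delta-1}$ has site components satisfying $\big|L^d|u_x|^2-1\big|\le m^{-\delta/2}$ for all $x$. The same holds for the right singular vectors.
\end{theorem}

Earlier work on (\ref{kernel}) has established its stability under a change of the confining potential in the eigenvalue density \cite{mb}. Other mean-field boson ensembles were constructed in \cite{hs}. Schmittner and Zirnbauer \cite{sz} studied a different lattice model, with on-site LSZ matrices added to a phonon Hamiltonian, and computed its density of states in the coherent potential approximation. Universality of the smallest singular values of mean-field matrices is due to Tao and Vu \cite{tv}. For non-Hermitian band matrices there are lower bounds on the smallest singular value, see for example \cite{jjlo}. We know of no earlier determination of its law in the range (\ref{regime}).

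The closest results are the proofs of delocalization and bulk universality for Hermitian band matrices \cite{yy,er,dyyy2,dyyy3}. Conditions (\ref{regime}) correspond to the band widths reached there, and the exponent for $d=1$ is expected to be optimal. Those results concern the Wigner--Dyson classes. At zero energy a chiral matrix has an additional massless mode \cite{gade}, the imbalance between the densities of states on its two sublattices. This mode makes even the equation for a single resolvent unstable.

We use the method of characteristics \cite{vsw}, as do \cite{yy,er,dyyy2,dyyy3}. Those papers control a hierarchy of resolvent products of arbitrary length. Our main observation is that the quadratic form $f\mapsto\|[G,f]\|_2^2$ of the resolvent $G$ obeys an equation whose errors are bounded by the form itself, so that no hierarchy is needed. The idea of combining a conservation law with a central-limit cancellation, which we apply to the sublattice mode, appears in \cite{yy,dyyy2}. Deducing ergodicity from two resolvents with traceless observables follows \cite{eth}. The Gaussian identity of Sect.~\ref{sec:sing} is a version of the projection lemma of \cite{tv}.

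The paper is organized as follows. Section~\ref{sec:flow} sets up the resolvent flow and states a local law. Its proof occupies Sect.~\ref{sec:diff} (diffusion), Sect.~\ref{sec:decay} (spatial decay) and Sect.~\ref{sec:mode} (the sublattice mode). Section~\ref{sec:erg} proves Theorem~\ref{chiral}(b), and Sect.~\ref{sec:edge} proves Theorems~\ref{chiral}(a) and \ref{main}. We do not treat non-Gaussian entries, bulk frequencies, or the limit $L\to\infty$ at fixed $N$.

\section{The chiral matrix and its resolvent}\label{sec:flow}

\subsection{Notation}

The matrix $H=\left(\begin{smallmatrix}0&V\\V^t&0\end{smallmatrix}\right)$ consists of $n\times n$ blocks labeled by $\Gamma=\Lambda\times\{+,-\}$. From now on $x,y,z$ denote elements of $\Gamma$, and $|x-y|$ is the distance between the underlying sites. We write $\sigma_x=\pm1$ for the sublattice of $x$, $P_x$ for the projection on the block $x$, and $P_A=\sum_{x\in A}P_x$. A real function $f$ on $\Gamma$ is identified with the matrix $\sum_xf_xP_x$.

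For $a\in x$ and $b\in y$, the entry $H_{ab}$ has variance $S_{xy}/n$. The matrix $S$ is symmetric and stochastic, and $S\sigma=-\sigma S$. The eigenvalues of $\Delta=1-S$ are $1-\hat\mu(k)\asymp|k|^2$ and $1+\hat\mu(k)\ge2\mu(0)$. Fourier transformation gives
\begin{equation}\label{heat}
(\ee^{-\theta\Delta})_{xy}\le \frac C{(1+\theta)^{d/2}}+\frac C{L^d},\qquad
(\Delta^j\ee^{-\theta\Delta})_{xx}\le\frac{C_j}{(1+\theta)^{j+d/2}},\qquad
\langle q,\Delta^{-1}q\rangle\le CR\,|q|_1^2 .
\end{equation}
Here $j\ge1$ and $\sum_xq_x=0$. We have set $R=L$ for $d=1$ and $R=1+\log L$ for $d\ge2$. By (\ref{regime}) we can fix $\delta>0$ with $R/n\le m^{-8\delta}$ for large $N$. Put
\[
\eta_*=m^{\delta-1},\qquad \eb=m^{-\delta/3}.
\]

For functions, $|f|_p$ is the $\ell^p$ norm and $[f]_p=|\Gamma|^{-1/p}|f|_p$, so that $[f]_p\le|f|_\infty\le m^{1/p}[f]_p$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_p$ the Schatten norm. The positive constants $C,c$ may change from line to line. An event holds with overwhelming probability (w.o.p.) if its complement has probability $O(m^{-D})$ for every $D$. We write $X\prec Y$ if $|X|\le m^\xi Y$ w.o.p.\ for every $\xi>0$. Our quantities are H\"older continuous in their parameters, with constants bounded by powers of $m$ w.o.p. Uniform bounds at fixed parameter values therefore hold simultaneously.

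We use two martingale bounds. A continuous martingale with values in a Hilbert space is $\prec$ the square root of its quadratic variation, up to $m^{-D}$. If a symmetric matrix martingale satisfies $(d\mathcal M)^2\le a(t)\,dt$ with deterministic $a$, then $\|\mathcal M\|\prec(\int a\,dt)^{1/2}$; this follows from It\^o's formula for $\Tr\mathcal M^{2p}$.

\subsection{The flow}

Let $H_t$ be the matrix Brownian motion with $H_0=0$ and $H_1=H$. Put $\eta=\eta_t=1-t$ and $G=G_t=(H_t-\ii\eta)^{-1}$. Then
\[
G^t=G,\qquad \sigma G\sigma=-G^*,\qquad G^*G=\eta^{-1}\mathrm{Im}\,G .
\]
In particular $G^*G$ does not connect the two sublattices. Define
\[
\gamma_x=\frac1{\ii n}\Tr P_xG>0,\quad w_x=\sigma_x(\gamma_x-1),\quad
T_{xy}=\frac1n\|P_xGP_y\|_2^2,\quad K=\eta T,\quad \chi=\max_{x,y}\sqrt{T_{xy}/n}.
\]
The matrix $K$ is symmetric and has row sums $\gamma_x$. Since $V$ is square, $\sum_xw_x=0$. It\^o's formula gives
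\begin{equation}\label{ito}
dG=-G\,dH\,G+GYG\,dt,\qquad Y=\ii S(\gamma-1)+Z,\qquad Z=\frac1n\sum_{x,y}S_{xy}P_xGP_y .
\end{equation}
As long as $\gamma\le2$, the definitions imply
\begin{equation}\label{basic}
\|GP_x\|_2^2\le\frac{2n}\eta,\qquad \|GP_x\|^2\le\|GP_x\|_4^2\le\frac{n\chi}\eta,\qquad
\|P_xZP_y\|\le S_{xy}\chi,\qquad \|Y\|\le|w|_\infty+\chi .
\end{equation}
The quadratic variation of $\Tr(B\,dH)$ grows at a rate at most
\[
\cQ(B)=\frac2n\sum_{x,y}S_{xy}\|P_xBP_y\|_2^2 .
\]
For sets $A,B\subset\Gamma$, that of $P_AG\,dH\,GP_B$ in Hilbert--Schmidt norm grows at a rate at most
\begin{equation}\label{qv}
\frac2n\sum_{y,y'}S_{yy'}\|P_AGP_y\|_2^2\,\|P_{y'}GP_B\|_2^2 .
\end{equation}
If $S_{xy}\ne0$, then $P_xG^*fGP_y=P_xG^*(f-f_y)GP_y$. Hence
\begin{equation}\label{cross}
\cQ(G^*fG)\le2\chi\eta^{-1}\|[G,f]\|_2^2 .
\end{equation}

\subsection{The local law}

We shall compare $K$ with the diffusion kernel
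\[
K^0=\eta T^0,\qquad T^0=(1-tS)^{-1}=(\eta+t\Delta)^{-1}.
\]
It is a stochastic matrix with mean square displacement at most $C/\eta$. Put
\[
\ell=\min(\eta^{-1/2},L),\qquad \epsilon(\eta)^2=\frac1n\max\Big(1,\frac1{\eta\ell^d}\Big),\qquad\epsilon_t=\epsilon(\eta_t).
\]
The function $\epsilon_t$ is nondecreasing, and $\epsilon(\eta)^2\le R/n+1/(\eta m)$.

\begin{proposition}\label{local}
Uniformly for $\eta_t\ge\eta_*/10$, we have $|w|_\infty+\chi\prec\epsilon_t$ and $\|K-K^0\|\prec\eb$.
\end{proposition}

Other spectral parameters are reached by scaling. For $\frac12\le t\le1$ and $0<\eta\le2$, let $\kappa>0$ solve $\kappa^2t+\kappa\eta=1$. Then $\frac13\le\kappa\le2$, and $(H_t-\ii\eta)^{-1}$ has the law of $\kappa G_{\kappa^2t}$, where $\eta_{\kappa^2t}=\kappa\eta$. Also $\|H_t\|\le C$ w.o.p., so for $\eta\le1$
\begin{equation}\label{dyadic}
|H_t-\ii\eta|^{-1}\le C\sum_{k\ge0:\ 2^k\eta\le1}\mathrm{Im}\,(H_t-\ii2^k\eta)^{-1}.
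\end{equation}
Let $\eta\ge\eta_*$, and let $F$ be a function of $H_t$ with $|F|\le C|H_t-\ii\eta|^{-1}$. We have $\|P_xFP_y\|_2^2\le\|P_x|F|P_x\|_2\|P_y|F|P_y\|_2$, so the proposition yields
\begin{equation}\label{abs}
\Tr P_x|F|\prec n,\qquad \|P_xFP_y\|_2\prec n\,\epsilon(\eta).
\end{equation}
This deduction uses the proposition only at times $t'$ with $\eta_{t'}\ge\eta/3$.

The proposition is proved by a bootstrap. Until Sect.~\ref{sec:boot} we work on a time interval $[0,t_*]$ with $\eta_{t_*}\ge\eta_*/10$, and assume that on this interval
\begin{equation}\label{apriori}
|w|_\infty+\chi\prec m^{\delta/10}\epsilon_t .
\end{equation}
Then $|w|_\infty+\chi+\sqrt{R/n}\le\eb$ w.o.p. In pathwise estimates we stop the flow when this inequality fails. Factors $\int dt/\eta\le C\log m$ are absorbed by $\prec$.

\section{Diffusion}\label{sec:diff}

\subsection{A closed equation for the Dirichlet form}

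Let $\cL=\mathrm{diag}(\gamma)-K$. Its quadratic form is
\[
\langle f,\cL f\rangle=\frac12\sum_{x,y}K_{xy}(f_x-f_y)^2=\frac\eta{2n}\|[G,f]\|_2^2 .
\]
Put $\cL^0=1-K^0$, $\cE=\cL-\cL^0$ and $W=\Delta T^0$. We have $\cL^0=tW$ and $\Delta/2\le W\le2$. All these operators annihilate constants, and inverses are taken on functions of sum zero.

\begin{lemma}\label{riccati}
$\|W^{-1/2}\cE W^{-1/2}\|\prec\eb$. Consequently $\|\cE\|+\|K-K^0\|\prec\eb$.
\end{lemma}

\begin{proof}
At $t=0$ we have $\cE=0$. Stop the flow when the first norm reaches $\eb^{2/3}$; until then $\cL\le2W$. We claim that
\begin{equation}\label{ric}
d\cL=\eta^{-1}\big[1-\cL-(1-\cL)S(1-\cL)+\mathcal R\big]dt+d\mathcal M,
\end{equation}
where $\mathcal M$ is a martingale and
\begin{equation}\label{ricerr}
\pm\mathcal R\le C\eb\,W,\qquad d\mathcal M\,W^{-1}d\mathcal M\le C\eb^2\eta^{-1}W\,dt .
\end{equation}
Apply It\^o's formula to $\frac\eta{2n}\|[G,f]\|_2^2$. The prefactor contributes $-\cL/\eta$. There are three other contributions.

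\emph{The drift of $G$.} We have
\[
[GYG,f]=[G,f]YG+GY[G,f]+G[Z,f]G .
\]
By (\ref{basic}), $\|[Z,f]G\|_2^2\le4\chi^2n\eta^{-1}\langle f,\Delta f\rangle$. So each of the three terms has Hilbert--Schmidt norm at most $C\eb\eta^{-1}(n\eta^{-1}\langle f,Wf\rangle)^{1/2}$. Their contribution belongs to $\mathcal R$.

\emph{The quadratic variation of $G$.} Let $g_a$ be the columns of $G$. The derivative of $G$ with respect to $H_{ab}$ is $-(g_ag_b^t+g_bg_a^t)$. The cross terms between the two summands give $-\frac\eta{2n}\cQ(G^*fG)$, because $(G^*G)_{ab}=0$. By (\ref{cross}) they belong to $\mathcal R$. The direct terms give $\eta^{-1}$ times
\[
\frac12\sum_{z,z'}(KSK)_{zz'}(f_z-f_{z'})^2
=\sum_x(S\gamma)_x\sum_zK_{xz}(f_z-\bar f_x)^2+\frac12\sum_{x,y}S_{xy}\gamma_x\gamma_y(\bar f_x-\bar f_y)^2,
\]
where $\bar f=\gamma^{-1}Kf=f-\gamma^{-1}\cL f$. Here
\[
\sum_{x,z}K_{xz}(f_z-\bar f_x)^2=2\langle f,\cL f\rangle-\langle\cL f,\gamma^{-1}\cL f\rangle .
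\]
All summands are nonnegative, and $\cL^2\le4\cL$. Replacing $\gamma$ by $1$ therefore costs at most $C\eb\langle f,Wf\rangle$. What remains is the form of
\[
2\cL-\cL^2+(1-\cL)\Delta(1-\cL)=1-(1-\cL)S(1-\cL).
\]

\emph{The martingale.} For $a\in x$ and $b\in y$ put
\[
\alpha=\big(f-\tfrac12(f_x+f_y)\big)g_a,\qquad q^{ab}_z=\alpha^t[P_z,G^*]g_b .
\]
Polarization and the symmetry of $dH$ give $d\mathcal M f=-\frac{2\eta}n\mathrm{Re}\sum_{a,b}q^{ab}\,dH_{ab}$. Since $\sum_zq^{ab}_z=0$ and $W^{-1}=t+\eta\Delta^{-1}$, (\ref{heat}) implies
\[
\langle q^{ab},W^{-1}q^{ab}\rangle\le|q^{ab}|_2^2+C\eta R\,|q^{ab}|_1^2 .
\]
The vector $\alpha$ is the same for all $b\in y$. Using $G^*G=\eta^{-1}\mathrm{Im}\,G$ we obtain
\[
\sum_{b\in y}|q_z^{ab}|^2\le2nT_{zy}\big(\eta^{-2}|P_z\alpha|^2+|P_zG^*\alpha|^2\big),\qquad
|q^{ab}|_1\le2\eta^{-1}|\alpha|\,|g_b| .
\]
It follows that
\[
\sum_{b\in y}\langle q^{ab},W^{-1}q^{ab}\rangle\le Cn^2\eta^{-2}(\chi^2+R/n)|\alpha|^2 .
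\]
Moreover $\sum_{x,y}S_{xy}\sum_{a\in x}|\alpha|^2\le Cn\eta^{-1}\langle f,(\cL+\Delta)f\rangle$. Inserting the variances $S_{xy}dt/n$ gives the second bound in (\ref{ricerr}). This proves the claim.

The operator $\cL^0$ solves (\ref{ric}) without $\mathcal R$ and $\mathcal M$. Hence
\[
d\cE=\eta^{-1}\big[-\cE+K^0S\cE+\cE SK^0-\cE S\cE+\mathcal R\big]dt+d\mathcal M,
\]
and $\pm\cE S\cE\le2\eb^{4/3}W$. The linear part propagates from time $s$ to time $t$ by $\cE\mapsto U\cE U$, with $U=(\eta_t/\eta_s)^{1/2}T^0_t/T^0_s$. Since $K^0=(1+t\Delta/\eta)^{-1}$ decreases with time,
\[
U^2W_s=(K^0_t/K^0_s)W_t\le W_t .
\]
Duhamel's formula, (\ref{ricerr}) and the matrix martingale bound now give $\|W^{-1/2}\cE W^{-1/2}\|\prec\eb$. So w.o.p.\ the flow is never stopped. Finally, $K-K^0=\mathrm{diag}(\gamma-1)-\cE$.
\end{proof}

\subsection{Smoothing}

The next lemma reduces pointwise bounds to bounds on averages over nearly a diffusion length. Fix $p\ge2$, and let $\nu=m^{-\beta}$ with any fixed $0<\beta<\delta/(2p)$. Define the stochastic matrix
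\[
\mathcal A_t=\ee^{-\nu t\Delta/\eta_t}.
\]
By (\ref{heat}) its entries are at most $C\nu^{-d/2}\ell^{-d}$.

\begin{lemma}\label{smooth}
W.o.p., $\|K-K^0\|_{\ell^p\to\ell^p}\le\nu$, and $[Kf]_p\le2\nu[f]_p+|\mathcal Af|_\infty$ for all $f$.
\end{lemma}

\begin{proof}
For the first bound, interpolate between Lemma~\ref{riccati} and $\|K-K^0\|_{\ell^\infty\to\ell^\infty}\le3$. For the second, write
\[
K^0=\int_0^\infty\ee^{-\theta}\ee^{-\theta t\Delta/\eta}d\theta=\int_0^\nu\ee^{-\theta}\ee^{-\theta t\Delta/\eta}d\theta+\ee^{-\nu}K^0\mathcal A .\qedhere
\]
\end{proof}

\begin{lemma}\label{chi}
$\chi\prec\epsilon_t$.
\end{lemma}

\begin{proof}
Integrate (\ref{ito}) between $P_x$ and $P_y$. The rate (\ref{qv}) equals $2n\eta^{-1}(KST)_{xy}$. The drift satisfies
\[
\|P_xGYGP_y\|_2\le\|Y\|\,\|P_xG\|_4\|GP_y\|_4\le\eb\,n\chi/\eta .
\]
Therefore
\[
T_{xy}(t)\prec1+\int_0^t(KST)_{xy}\frac{ds}{\eta_s}+\eb^2\sup_{s\le t}\max_{z,z'}T_{zz'}(s).
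\]
Each column of $T$ has sum at most $2/\eta$, so $|\mathcal AST_{\cdot y}|_\infty\le C\nu^{-d/2}n\epsilon_s^2$ at time $s$. Let $T^*=\sup_{s\le t}\max_y[T_{\cdot y}(s)]_p$. Lemma~\ref{smooth} gives
\[
T^*\prec\nu^{-d/2}n\epsilon_t^2+(\nu+\eb^2m^{1/p})T^* .
\]
For large $p$ the last term is absorbed on the left. Thus $\chi^2\prec m^{1/p}\nu^{-d/2}\epsilon_t^2$, and both $1/p$ and $\beta$ can be taken arbitrarily small.
\end{proof}

\section{Decay beyond the diffusion length}\label{sec:decay}

The aim of this section is the following estimate.

\begin{lemma}\label{decay}
For all $\xi,D>0$, w.o.p.\ $\|P_xGP_y\|_2\le m^{-D}$ whenever $|x-y|\ge m^\xi\eta^{-1/2}$.
\end{lemma}

\subsection{A first bound on the tails}

We begin by showing that for each $\xi>0$ there is $c>0$ such that, w.o.p.,
\begin{equation}\label{row}
\max_x\sum_{z:\,|z-x|\ge r}K_{xz}(t)\le m^{-c},\qquad r=m^\xi\eta_t^{-1/2}.
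\end{equation}
The sum is empty unless $\eta_t^{-1/2}\le L$, which we assume. Keep $r$ fixed, and for times $s\le t$ put
\[
\varphi_x(z)=\min(1,|x-z|/r),\qquad b_x=\sum_zK_{xz}\varphi_x(z)=\frac\eta n\Tr(P_xG^*\varphi_xG).
\]

In It\^o's formula for $b_x$, the terms containing $Y$ are $O(\eb/\eta)$ by (\ref{basic}). The cross term is $\frac\eta n\Tr(Z'G^*P_xG)$, where
\[
Z'=\frac1n\sum_{y,y'}S_{yy'}P_yG^*\varphi_xGP_{y'},\qquad\|Z'\|\le\chi/\eta .
\]
It is therefore $O(\eb/\eta)$ as well. The martingale has quadratic variation rate at most
\[
\frac{4\eta^2}{n^2}\cQ(GP_xG^*\varphi_xG)\le\frac{8\eta\chi}{n^2}\|GP_xG^*\|_2^2\le\frac{8\chi^3}\eta .
\]
The remaining drift is $\eta^{-1}[-b_x+\sum_z(KSK)_{xz}\varphi_x(z)]$. If $S_{yy'}\ne0$, then $\varphi_x(z)\le\varphi_x(y)+C/r+\varphi_{y'}(z)$. Since $b=0$ initially, we conclude that
\begin{equation}\label{beq}
b_x(s)\le\int_0^s(KSb)_x\frac{ds'}{\eta_{s'}}+O_\prec(\eb+m^{-\xi}).
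\end{equation}

To apply Lemma~\ref{smooth} we need a bound on $\langle a,b\rangle$, where $a=\mathcal AS\delta_x$. Both $a$ and $K^0a$ are probability vectors with mean square distance at most $C\ell^2$ from $x$. Let $B$ be the ball of radius $\varrho\ell$ about $x$. Because $K1=\gamma$,
\[
\langle a,K1_{B^c}\rangle=\langle a,\gamma-1\rangle+\langle K^0a,1_{B^c}\rangle-\langle a,(K-K^0)1_B\rangle .
\]
Chebyshev's inequality, Lemma~\ref{riccati} and $|a|_2^2\le C\nu^{-d/2}\ell^{-d}$ now give
\[
\langle a,b\rangle\prec\varrho^{-2}+\varrho m^{-\xi}+\eb\,(\varrho^2/\nu)^{d/4}.
\]
Take $\varrho=m^c$, with $c$ so small that $\varrho^3\le m^\xi$ and $\varrho^{d+2}\eb\le1$. Then take $p=2/c$ and $\nu\ge\varrho^{-2}$. The last bound becomes $\langle a,b\rangle\prec\varrho^{-2}$. By (\ref{beq}) and Lemma~\ref{smooth}, $[b]_p\prec\varrho^{-2}$. Hence $|b|_\infty\prec m^{-3c/2}$, which proves (\ref{row}).

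\subsection{Proof of Lemma \ref{decay}}

Let $\Theta_t(r)$ be the maximum of $\E\|P_AG_tP_B\|_2^2$ over all sets $A,B$ at distance at least $r$. It is at most $m^3$, and it vanishes when $r$ exceeds the diameter of $\Lambda$. Fix an integer $k\ge1000$, and let $r\ge m^{2\xi}\eta_t^{-1/2}$.

Consider a pair $y,y'$ in (\ref{qv}). If $y$ is within $r/k$ of $A$, then $y'$ is at distance at least $(1-2/k)r$ from $B$, and we bound the first factor by $2n/\eta$. We argue symmetrically if $y'$ is within $r/k$ of $B$. For any other pair, one of the two distances is at least $r/3$, and the factor belonging to the other is at most $m^{-c}n/\eta$ by (\ref{row}).

In the drift $P_AGYGP_B$, insert $1=P_{A'}+P_{\Gamma\setminus A'}$ before $Y$, where $A'$ is the $r/2$-neighborhood of $A$. Since $Y$ has finite range, in each of the two terms one resolvent spans a distance of at least $r/3$. The other two factors together have norm at most $\eb/\eta$.

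It\^o's isometry and the Cauchy--Schwarz inequality in time thus give, with a smaller $c$,
\[
\Theta_t(r)\le\int_0^t\Big[16\,\Theta_s\big((1-2/k)r\big)+m^{-c}\Theta_s(r/3)\Big]\frac{ds}{\eta_s}+m^{-D}.
\]
Let $\Theta^*=\sup_{t,r}\Theta_t(r)\,(m^{-2\xi}\eta_t^{1/2}r)^k$. We have $(1-2/k)^{-k}\le8$ and $\int_0^t\eta_s^{-1-k/2}ds\le\frac2k\eta_t^{-k/2}$. Using the trivial bound for $r<m^{2\xi}\eta_t^{-1/2}$, we find
\[
\Theta^*\le2m^3+\frac2k\big(128+3^km^{-c}\big)\Theta^* .
\]
So $\Theta^*\le4m^3$, and $\Theta_t(m^{3\xi}\eta_t^{-1/2})\le4m^{3-k\xi}$. As $k$ and $\xi$ are arbitrary, Markov's inequality proves the lemma.

\section{The sublattice mode}\label{sec:mode}

\subsection{Equation of motion}

From (\ref{ito}) and $G\sigma=-\sigma G^*$ we get $\langle f,dw\rangle=\frac\ii n\Tr\big(\sigma G^*fG\,(Y\,dt-dH)\big)$. That is,
\begin{equation}\label{weq}
dw=\eta^{-1}(KSw+\zeta)\,dt+d\mathsf m,\qquad\langle f,\zeta\rangle=\frac{\ii\eta}n\Tr(\sigma G^*fGZ),
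\end{equation}
where $\mathsf m$ is a martingale. The quadratic variation rate of $\langle f,\mathsf m\rangle$ is at most $n^{-2}\cQ(G^*fG)$. For $f=\delta_x$ this is at most $4\chi^2/\eta$, and $|\zeta_x|\le2\chi$. Thus
\begin{equation}\label{wint}
w_t=\int_0^tKSw\,\frac{ds}{\eta_s}+O_\prec\Big(\sup_{s\le t}\chi\Big).
\end{equation}

This equation is unstable, for a slowly varying $w$ grows like $1/\eta$. Between the scales $\ell_s$ and $\ell_t$ an error is amplified by $(\ell_t/\ell_s)^2$. We recover one power because $\sum_xw_x$ is conserved, and $d/2$ further powers because errors made in distant places are nearly independent. For $d=1$, the missing half power matches the growth of $\epsilon_t$.

\subsection{Averages over a diffusion length}

\begin{lemma}\label{avg}
$|\mathcal A_t\frac{1+S}2w_t|_\infty\prec\nu^{-C}\epsilon_t$, where $C$ depends only on $d$.
\end{lemma}

\begin{proof}
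Fix $x$ and $t$, and put $f_s=(T_t^0/T_s^0)\mathcal A_t\frac{1+S}2\delta_x$. This function solves $\partial_sf_s=-\eta_s^{-1}K^0_sSf_s$. Hence
\begin{equation}\label{duh}
\langle f_t,w_t\rangle=\int_0^tF_s\frac{ds}{\eta_s}+\int_0^t\langle f_s,d\mathsf m\rangle,\qquad
F_s=\langle f_s,(K-K^0)Sw+\zeta\rangle .
\end{equation}
By translation invariance and $\sum_yw_y=0$, the mean of $w$ is a multiple of the function $\sigma$, which is annihilated by $1+S$. So the left side of (\ref{duh}) has mean zero, and we may replace $F_s$ by $F_s-\E F_s$. From $T^0_t/T^0_s\le\eta_s/\eta_t$ and (\ref{heat}),
\begin{equation}\label{grad}
|\Delta^{j/2}f_s|_2^2\le C(\eta_s/\eta_t)^2(\eta_t/\nu)^{j+d/2}\qquad(j\ge1).
\end{equation}

We first bound the martingale in (\ref{duh}). By (\ref{cross}) and $\cL\le2W\le2\Delta/\eta$, its quadratic variation rate is at most
\[
\frac{C}{n\eta_s^3}\langle f_s,\Delta f_s\rangle\le\frac{\nu^{-C}\eta_t^{d/2-1}}{n\eta_s}\le\frac{\nu^{-C}\epsilon_t^2}{\eta_s},
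\]
as required.

Next fix $s$ and write $f=f_s$. Using $K-K^0=\mathrm{diag}(\sigma w)-\cE$, we decompose $F_s=\sum_yF^y$ with
\[
F^y=-(\cE f)_y(Sw)_y+\frac12\sum_{y'}S_{yy'}\sigma_yw_yw_{y'}(f_y-f_{y'})+\frac{\ii\eta\sigma_y}n\Tr(P_yG^*fGZ).
\]
Each $F^y$ is unchanged when a constant is added to $f$. For the last term this holds because $Z$ exchanges the sublattices and $G^*G$ does not.

Let $r=m^\xi\eta_s^{-1/2}$. Divide the torus into boxes $B$ with sides between $r$ and $2r$, or use a single box if $L\le10r$. Each box includes both sublattices. Let $B'$ be the union of $B$ and its neighbors, let $B''$ be the union of $B'$ and its neighbors, and let $o_B$ be the oscillation of $f$ on $B'$.

In $F^B=\sum_{y\in B}F^y$, subtract from $f$ one of its values on $B$. By Lemma~\ref{decay} and the exponential decay of $K^0$, restricting $f$ to $B'$ then changes $F^B$ by $O(m^{-D})$ w.o.p. The Cauchy--Schwarz inequality and (\ref{basic}) give
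\begin{equation}\label{box}
|F^B|\prec|B|\,o_B\big(\|\cE\|\,|w|_\infty+|w|_\infty^2+\chi\big)+m^{-D}\prec|B|\,o_B\,\epsilon_s+m^{-D}.
\end{equation}
The second step uses (\ref{apriori}) and Lemmas~\ref{riccati} and \ref{chi}.

The restricted expression involves only entries of $G$ within $B'$. Replace them by the entries of the resolvent of $P_{B''}H_sP_{B''}$. By the resolvent identity and Lemma~\ref{decay}, the error is again $O(m^{-D})$ w.o.p. The resulting variables are bounded by a power of $m$ and obey (\ref{box}). They fall into a bounded number of families, each consisting of independent variables. The Marcinkiewicz--Zygmund inequality therefore gives
\[
|F_s-\E F_s|^2\prec\epsilon_s^2\sum_B|B|^2o_B^2+m^{-D}.
\]

Apply the discrete Sobolev--Poincar\'e inequality on each $B'$ to the part of $f$ that is even under exchange of the sublattices. Apply the Sobolev inequality to the odd part, on which $\Delta\ge2\mu(0)$. Together with (\ref{grad}) this yields
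\[
\sum_B|B|^2o_B^2\le Cr^d\sum_{j=1}^dr^{2j}|\Delta^{j/2}f|_2^2\le(m^\xi/\nu)^C(\eta_t/\eta_s)^{d/2-1}.
\]
Finally $\epsilon_s^2(\eta_t/\eta_s)^{d/2-1}\le\epsilon_t^2$. This is clear for $d\ge2$. For $d=1$ it holds because $n\epsilon^2\eta^{1/2}=\max(1,L^{-1}\eta^{-1/2})$ is nondecreasing in time. As $\xi$ is arbitrary, $|F_s-\E F_s|\prec\nu^{-C}\epsilon_t$, and integration over $s$ completes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{local}}\label{sec:boot}

Write
\[
KS=K\frac{1+S}2-\frac12(K-K^0)\Delta-\frac\eta2W .
\]
The operator $W=\Delta T^0=(1-K^0)/t$ has norm at most $4$ on every $\ell^p$. By (\ref{wint}) and Lemmas~\ref{smooth}, \ref{chi} and \ref{avg},
\[
[w_t]_p\le C\int_0^t\Big(\frac\nu{\eta_s}+1\Big)[w_s]_p\,ds+O_\prec(\nu^{-C}\epsilon_t).
\]
Gronwall's inequality gives $|w_t|_\infty\prec m^{1/p}\nu^{-C}\epsilon_t$, and hence $|w_t|_\infty\prec\epsilon_t$. So the proposition holds on any interval $[0,t_*]$ on which (\ref{apriori}) holds.

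It remains to extend (\ref{apriori}). Let $\tau=\delta/30$. Suppose the proposition is known for $\eta_t\ge\eta'$, where $\eta'$ is $1$ or a power of $m^{-\tau}$, and consider times with $m^{-\tau}\eta'\le\eta_t\le\eta'$. There $\chi\prec m^\tau\epsilon_t$. For $\eta'=1$ this follows from $\|G\|\le m^\tau$. Otherwise it follows from (\ref{abs}) and $|G_t|\le3m^\tau|H_t-3\ii\eta'|^{-1}$.

As long as $|w|_\infty\le1$, the matrix $KS$ has norm at most $2$ on $\ell^\infty$. Apply Gronwall's inequality to (\ref{wint}), starting at the time $1-\eta'$. The growth factor is at most $m^{2\tau}$, so $|w|_\infty\prec m^{3\tau}\epsilon_t$. Thus (\ref{apriori}) holds on the longer interval. After at most $1+1/\tau$ steps the proposition is proved.

\section{Ergodicity of the lowest modes}\label{sec:erg}

We now prove Theorem~\ref{chiral}(b). Fix $x\in\Gamma$, and let $A$ be $L^dP_x$ minus the projection on the sublattice of $x$. Then $\Tr A=0$ and $\sigma A=\pm A$. We shall show that
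\begin{equation}\label{eth}
\Phi:=m^{-2}\,\Tr\big(|H-\ii\eta_*|^{-1}A\,|H-\ii\eta_*|^{-1}A\big)\prec m^{-4\delta}.
\end{equation}
Let $\Pi$ be the spectral projection of $H$ on $[-\eta_*,\eta_*]$. Then (\ref{eth}) gives $\|\Pi A\Pi\|_2^2\le2\eta_*^2m^2\Phi\prec m^{-2\delta}$, which implies the assertion of the theorem.

By (\ref{abs}), $\Phi\prec1$. So it suffices to find $c>0$ such that, for deterministic $\Psi\ge m^{-4\delta}$,
\begin{equation}\label{improve}
\Phi\prec\Psi\quad\Longrightarrow\quad\Phi\prec m^{-4\delta}+m^{-c}\Psi .
\end{equation}

\subsection{The last stretch of the flow}

Let $\eta_0=m^{4\delta-1}$ and $1-\eta_0\le t\le1$. In this section we write
\[
\eta=\eta_*+1-t,\qquad G=(H_t-\ii\eta)^{-1},\qquad\|B\|_*=\big\||G|^{1/2}B|G|^{1/2}\big\|_2 .
\]
By the choice of $\delta$ we have $\eta L^2\le2m^{-4\delta}$ and $\epsilon:=\epsilon(\eta)=(\eta m)^{-1/2}$. Since $H_t$ has the law of $\sqrt tH$, the hypothesis of (\ref{improve}) gives $\|A\|_*^2\prec m^2\Psi$. From (\ref{abs}),
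\begin{equation}\label{star}
\|1\|_*^2=\|G\|_2^2\prec m/\eta,\qquad\cQ\big(|G|^{1/2}B|G|^{1/2}\big)\prec\epsilon\eta^{-1}\|B\|_2^2 .
\end{equation}

For $i=1,2$ take $a_i\in[\eta_*,1]$, and let $\kappa_i>0$ solve $\kappa_i^2+\kappa_ia_i=1$. Put $z_i=\pm\ii(a_i+\kappa_i(1-t))$ and $G_i=(H_t-z_i)^{-1}$. Then $|G_i|\le2|G|$. As in (\ref{ito}),
\[
dG_i=-G_i\,dH\,G_i+G_iY_iG_i\,dt,\qquad\|Y_i\|\prec\epsilon,
\]
where the bound follows from Proposition~\ref{local} by scaling. At the initial time $1-\eta_0$, that proposition and (\ref{abs}) give
\begin{equation}\label{init}
\Tr G_1A\prec m^{1-2\delta},\qquad\Tr G_1AG_2A\prec m^{2-4\delta}.
\end{equation}

Consider first $\Tr G_1A$. Its drift is at most $C\|A\|_*\|Y_1\|\,\|G\|_2\prec\eta^{-1}\|A\|_*$. Its quadratic variation rate is $\prec\eta^{-1}\|A\|_*^2$ by (\ref{star}). Integration up to $t=1$ gives
\begin{equation}\label{one}
\Tr(H_t-z)^{-1}A\prec m\sqrt\Psi\qquad(z\in\ii\mathbb R,\ \eta_*\le|z|\le2)
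\end{equation}
for $t=1$ and $|z|\le1$. For $|z|\ge\eta_0$ the bound follows directly from Proposition~\ref{local}, and the other times follow by scaling.

\subsection{Two resolvents}

Now consider $\Tr G_1AG_2A$. The terms containing $Y_i$ are $\prec\epsilon\eta^{-1}\|A\|_*^2$. The quadratic variation rate is $\prec\epsilon\eta^{-1}\|A\|_*^4$ by (\ref{star}). Put $X=G_1AG_2$ and $X'=G_2AG_1$, and let $u_y=\Tr P_yX$ and $u'_y=\Tr P_yX'$. The covariation of the two resolvents is $\Tr(dH\,X\,dH\,X')$, and its rate is bounded in modulus by
\[
n^{-1}|u|_2|u'|_2+\sqrt{\cQ(X)\cQ(X')}.
\]
The last term is again $\prec\epsilon\eta^{-1}\|A\|_*^2$. We claim that
\begin{equation}\label{ubound}
n^{-1}|u|_2^2\prec m^{-c}\eta^{-1}m^2\Psi,
\end{equation}
and likewise for $u'$. Given this, (\ref{init}) yields $\Tr G_1AG_2A\prec m^2(m^{-4\delta}+m^{-c}\Psi)$ at $t=1$. Together with (\ref{dyadic}), this proves (\ref{improve}).

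To prove (\ref{ubound}), first let $f$ have sum zero on each sublattice. Then $|\langle f,u\rangle|\le C\|f\|_*\|A\|_*$. The matrix $I=\mathrm{Im}\,G=\eta|G|^2$ does not connect the sublattices, and on each of them it equals $-\ii G$. With $f_\pm$ the restrictions of $f$, Proposition~\ref{local} gives
\[
\Tr IfIf=n\sum_\pm\langle f_\pm,Tf_\pm\rangle\prec\frac n\eta(\eta L^2+\eb)|f|_2^2 .
\]
For every $\varrho>0$ we have $|G|\le\varrho I+(\varrho\eta)^{-1}$. Use this for one factor $|G|$ with $\varrho$, and for the other with $\varrho^2$. With $\varrho=\eb^{-1/4}$ the result is
\[
\|f\|_*^2\le\varrho^3\,\Tr IfIf+2(\varrho\eta)^{-1}\Tr f^2|G|\prec\eb^{1/4}\,\frac n\eta|f|_2^2 .
\]
This proves (\ref{ubound}) for the component of $u$ orthogonal to $1$ and $\sigma$.

The remaining two components contribute $(|\Tr X|^2+|\Tr\sigma X|^2)/2m$ to the left side of (\ref{ubound}). Since $\sigma X=\mp G_1^*AG_2$, it is enough to treat $\Tr X$. Let $\vartheta=\epsilon^{1/2}$. If $|z_1-z_2|\ge\vartheta\eta$, the resolvent identity and (\ref{one}) give $\Tr X\prec m\sqrt\Psi/(\vartheta\eta)$. Otherwise we first increase $|z_2|$ by $2\vartheta\eta$, which changes $\Tr X$ by at most $C\vartheta\|1\|_*\|A\|_*$. In both cases
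\[
\frac1m|\Tr X|^2\prec\Big(\frac1{\vartheta^2\eta m}+\vartheta^2\Big)\frac{m^2\Psi}\eta=2\epsilon\,\frac{m^2\Psi}\eta .
\]
This proves (\ref{ubound}), and with it Theorem~\ref{chiral}(b).

\section{Asymptotics near $\omega=0$}\label{sec:edge}

\subsection{The smallest singular values}\label{sec:sing}

Since $\mu(0)>0$, the matrix $V$ is almost surely invertible. Write $V=\sum_k\lambda_k\psi_k\phi_k^t$ and $\rho_k=m\lambda_k$. Call the index $k$ \emph{low} if $\lambda_k\le\eta_*$.

Fix a block $y$ of columns. Write $V=(V_y,V')$ and $\mathcal D=\sum_xS_{xy}P_x$, so that the columns of $V_y$ have covariance $\mathcal D/n$. Because $V$ is invertible, the kernel of $V'^t$ has dimension $n$ and $\mathcal D$ is positive definite on it. Choose a basis matrix $B$ of this kernel, depending only on $V'$, with $B^t\mathcal DB=1$. Then $M=\sqrt n\,V_y^tB$ is a standard Gaussian $n\times n$ matrix, and
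\begin{equation}\label{couple}
\frac1n\mathcal D^{1/2}(V^t)^{-1}P_y=\mathcal D^{1/2}B\,(\sqrt n\,M)^{-1}.
\end{equation}
The factor $\mathcal D^{1/2}B$ is an isometry. So the singular values of (\ref{couple}) are $1/\rho_k^M$, where $\rho_1^M\le\rho_2^M\le\dots$ are those of $\sqrt n\,M$.

The left side of (\ref{couple}) equals
\[
\sum_k\rho_k^{-1}\big(L^{d/2}\mathcal D^{1/2}\psi_k\big)\big(L^{d/2}P_y\phi_k\big)^t .
\]
By (\ref{abs}), the terms that are not low have total Hilbert--Schmidt norm $\prec m^{-\delta/2}$. For the low terms, both families of vectors have Gram matrix $1+O(m^{-\delta/2})$ in norm, by Theorem~\ref{chiral}(b). Mirsky's inequality therefore gives
\begin{equation}\label{l2}
\sum_k\big(1_{k\ \mathrm{low}}(1+e_k)/\rho_k-1/\rho_k^M\big)^2\prec m^{-\delta},\qquad|e_k|\le Cm^{-\delta/2},
\end{equation}
where $1/\rho^M_k=0$ for $k>n$. For fixed $k$, the vector $(\rho_1^M,\dots,\rho_k^M)$ converges in law to a vector with positive finite entries \cite{rr}. This proves Theorem~\ref{chiral}(a), and shows that any fixed index is low with probability tending to one.

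We also need the tails
\[
\theta_q=L^d\max_x\sum_{k>q}\rho_k^{-2}|P_x\psi_k|^2\le2\sum_{k>q,\ k\ \mathrm{low}}\rho_k^{-2}+Cm^{-\delta}.
\]
The inequality holds w.o.p.\ by Theorem~\ref{chiral}(b) and Proposition~\ref{local}. Let $M'$ be $M$ with $q\ge2$ rows deleted. Interlacing and the mean of an inverse Wishart matrix give
\[
\E\sum_{k>q}(\rho_k^M)^{-2}\le\frac1n\E\,\Tr(M'M'^t)^{-1}\le\frac1{q-1}.
\]
By (\ref{l2}), $\theta_0$ is tight, and $\theta_q\to0$ in probability as $N\to\infty$ and then $q\to\infty$.

\subsection{The characteristic frequencies}

Let $\tilde V=(V,v_{m+1},\dots,v_{m+l})$, so that $h=\tilde V\tilde V^t$. The antisymmetric matrix $\Omega=\tilde V^tJ\tilde V$ has nonzero eigenvalues $\pm\ii\omega_j$. Its pseudo-inverse is
\[
\Omega^+=-Q\,\big(V^{-1}J(V^t)^{-1}\oplus0_l\big)\,Q,
\]
where $Q$ projects on the orthogonal complement of $\ker\tilde V$. Put
\[
\alpha_{jk}=\sqrt m\,\psi_j^tJ\psi_k,\qquad\beta_{ka}=\sqrt m\,\psi_k^tv_{m+a}\quad(1\le a\le l).
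\]
In the basis $\phi_k$, the matrix $m^{-3/2}V^{-1}J(V^t)^{-1}$ has entries $\alpha_{jk}/\rho_j\rho_k$. The kernel of $\tilde V$ is spanned by $l$ vectors with coordinates $(\beta_{ka}/\rho_k)_k$, followed by $l$ coordinates of modulus at most $m^{-1/2}$.

Given $V$, the variables $\beta_{ka}$ are Gaussian and independent for different $a$. By Theorem~\ref{chiral}(b), those with $k\le q$ converge to independent standard Gaussians. Also
\begin{equation}\label{tail1}
\E\Big[\sum_{k>q}\beta_{ka}^2/\rho_k^2\,\Big|\,V\Big]\le\theta_q .
\end{equation}

To treat $\alpha$, replace $\tilde V$ by $O\tilde V$, where $O=\bigoplus_xO_x$ and the $O_x\in\mathrm O_n$ are independent and Haar distributed. This preserves the law of $\tilde V$ and the values of $\rho$ and $\beta$. It turns $\alpha_{jk}$ into
\[
\sqrt m\sum_x(P_x\psi_j)^t\,O_x^tJO_x\,(P_x\psi_k).
\]
Given $\tilde V$, the summands are independent and centered, with variance at most $|P_x\psi_j|^2|P_x\psi_k|^2/(n-1)$. Hence
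\begin{equation}\label{tail2}
\E\Big[\sum_j\sum_{k>q}\alpha_{jk}^2/(\rho_j\rho_k)^2\,\Big|\,\tilde V\Big]\le2\theta_0\theta_q .
\end{equation}

The $q\times q$ corner of $\alpha$ has the conditional law of $L^{-d/2}\sum_x\mathsf g_x^{1/2}C_x\mathsf g_x^{1/2}$. Here $\mathsf g_x$ is the Gram matrix of the vectors $L^{d/2}P_x\psi_k$ with $k\le q$, which tends to $1$ uniformly in $x$. The $C_x$ are independent copies of the $q\times q$ corner of $\sqrt n\,O_x^tJO_x$.

The first $q$ columns of $O_x$ can be written as $\mathsf X(\mathsf X^t\mathsf X)^{-1/2}$ with Gaussian $\mathsf X$. By the central limit theorem, $C_x$ therefore converges to an antisymmetric matrix with independent standard Gaussian entries above the diagonal. The second moments converge too, so the convergence holds in quadratic Wasserstein distance. Squared Wasserstein distances are subadditive over independent centered summands. Thus the corner of $\alpha$ has the same Gaussian limit, whatever the value of $L$, and is asymptotically independent of $\rho$ and $\beta$.

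\subsection{Proof of Theorem \ref{main}}

For $q>l$, let $Q_q$ be the projection in $\mathbb R^q$ orthogonal to the $l$ vectors $(\beta_{ka}/\rho_k)_{k\le q}$. Define
\[
\Omega_q=-Q_q\,\big(\alpha_{jk}/\rho_j\rho_k\big)_{j,k\le q}\,Q_q,
\]
regarded as an operator on the span of $\phi_1,\dots,\phi_q$. We have shown that $\Omega_q$ converges in law to a limit that depends only on $q$ and $l$.

The matrix $(\beta_{ka}/\rho_k)_{k,a\le l}$ has an almost surely invertible limit. So (\ref{tail1}) implies that $1-Q$ is close in norm to the projection on the span of the truncated vectors. Together with (\ref{tail2}), this gives
\begin{equation}\label{approx}
\big\|m^{-3/2}\Omega^+-\Omega_q\big\|\to0
\end{equation}
in probability, as $N\to\infty$ and then $q\to\infty$.

The nonzero singular values of $m^{-3/2}\Omega^+$ are the numbers $1/(\sqrt2\,y_j)$, each taken twice. Every $y_j$ is tight. Indeed, for even $q$ the $q\times q$ corner of $(\alpha_{jk}/\rho_j\rho_k)$ has an invertible limit, and the projections $Q$ change the full matrix by rank at most $2l$.

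By (\ref{approx}) and Weyl's inequality, the laws of $(1/y_1,\dots,1/y_j)$ for any two sequences of models obeying (\ref{regime}), with the same $l$, are asymptotically equal. One such sequence has $L=1$. It is the LSZ model, whose limit is the process with kernel (\ref{kernel}). This proves the first assertion.

Finally, for a mode $z$ as in the theorem, $u=\tilde V^tz$ is a unit eigenvector of $\Omega$ with eigenvalue $\ii\omega_j$. The energy $E_y$ is the squared norm of its component at $y$. The distance of $u$ from the complex span of $\phi_1,\dots,\phi_q$ is at most $\sqrt2\,y_j\|m^{-3/2}\Omega^+-\Omega_q\|$, which tends to zero by (\ref{approx}). By Theorem~\ref{chiral}(b), every unit vector in that span has weight $(1+o(1))L^{-d}$ at each site. Hence $\sum_y|E_y-L^{-d}|\to0$ in probability, and the proof is complete.

\end{document}
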